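# Which Violations of Instrumental Validity Can Nonparametric IV Estimation Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric instrumental variables (NPIV) estimators that leave the structural function unrestricted are known to have infinite worst-case bias over any ball of violations of instrumental validity. We hold the direction of the violation fixed. Suppose the problem is ill-posed and the outcome has a conditional density. Then every such estimator diverges, on a subsequence of sample sizes, at every nonzero magnitude of a single violation. The offending directions are residual in the closure of the range of the conditional expectation operator. In Hilbert spaces, with complete instruments, an unknown error distribution and a first stage estimable at a known rate, we characterize the families of directions against which a consistent estimator can be robust. Their penalized sieve criteria must be bounded or else diverge at a common rate. If the operator is also Hilbert–Schmidt, one explicit estimator is robust along a prevalent set of directions. Under a source condition of unknown order, its bias vanishes at the best rate attainable on a prevalent set, up to logarithms.

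## INTRODUCTION

In *Science and Method*, Poincaré (1914) warned that "it may happen that small differences in the initial conditions produce very great ones in the final phenomena". A researcher who relies on a slightly invalid instrument will want to know more than that it may happen. She faces one particular violation of validity, and would like to know whether it is among the dangerous ones.

For NPIV estimation (Newey & Powell (2003), Darolles *et al.* (2011), Chen & Pouzo (2012)), Deaner (2019, Theorem 2.1) proves that it may happen. An estimator that is consistent for every structural function has infinite worst-case asymptotic bias over any ball of violations, however small. Deaner (2025) develops the resulting trade-off between flexibility and robustness. In related work, Shen *et al.* (2026) study inference on functionals when the NPIV equation has no solution, and Andrews *et al.* (2017) and Armstrong & Kolesár (2021) analyze misspecified parametric moment conditions.

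The worst-case theorem does not identify any dangerous direction. Each violation in its proof causes a finite bias, which shrinks to zero linearly when that violation is scaled down. The supremum is infinite only because the direction is allowed to change. This leaves open the possibility of an estimator that is robust along every fixed direction.

We first rule this out. Suppose the problem is ill-posed and the outcome has a conditional density. For every estimator that is consistent without restrictions, a single violation makes the estimator unbounded in probability at every nonzero magnitude. Such directions are generic, in the sense of Baire, in the closure of the range of the conditional expectation operator. For compact operators on reflexive spaces the same directions work for all structural functions at once. We also give versions for bounded parameter spaces, one of which applies to arbitrary estimators.

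We then determine what can be saved. In Hilbert spaces, with complete instruments, an unknown error distribution and a mild first-stage condition, we give a necessary and sufficient condition on a family of directions for some consistent estimator to be robust along all of them. For Hilbert–Schmidt operators, one estimator is robust along almost every direction in the sense of prevalence. It needs no bound on the structural function or the violation. Under a source condition its bias is within logarithmic factors of the best rate attainable on a prevalent set.

The nearest work outside econometrics concerns regularization with an unknown noise level. Bakushinskii (1984) proves a deterministic worst-case impossibility theorem. Divergence of linear spectral methods outside the domain of the generalized inverse is classical (Engl *et al.* (1996)). Heuristic rules avoid the worst case under sufficient conditions on the noise (Hanke & Raus (1996), Kindermann & Neubauer (2008)), or for particular random noise (Bauer & Reiß (2008), Kindermann *et al.* (2017), Jahn (2022)). The rates in Kindermann & Raik (2018) are of optimal order at one smoothness level, unless the solution obeys a further regularity condition. We borrow from this literature the idea of minimizing a rescaled measure of fit. Our impossibility results cover all estimators, our condition is necessary as well as sufficient, and the operator may be unknown. Unlike many of those bounds, ours are pointwise in the direction.

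Our proofs also draw on the topological theory of consistent testing (Le Cam & Schwartz (1960), Dembo & Peres (1994), Ermakov (2014)) and on category arguments like that of Freedman (1965). The outcome resembles the theorem of Cover (1973) that the rationality of a mean can be decided except on a null set of irrationals. To our knowledge the results below are new.

Section 1 sets out the model. Section 2 contains the non-robustness results. Section 3 gives the estimator, the characterization and the rates. Appendix A holds two supplementary results and Appendix B the remaining proofs.

## 1. NPIV ESTIMATION UNDER CORRECT SPECIFICATION

We observe independent copies of $(Y,X,Z)$, where $Y$ is a scalar outcome, $X$ a vector of regressors and $Z$ a vector of instruments. Instruments are valid if the structural function $h_0$ satisfies $E[Y-h_0(X)|Z]=0$.

Let $\mathcal B_X$ and $\mathcal B_Z$ be Banach spaces of functions of $X$ and of $Z$. We write $\|\cdot\|$ for either norm and for operator norms. We assume that convergence in $\mathcal B_Z$ implies convergence in probability, and that $(Ah)(Z)=E[h(X)|Z]$ defines a bounded operator $A:\mathcal B_X\to\mathcal B_Z$. Its range is $R(A)$, and $\mathcal D$ is the closure of $R(A)$. With $g_0(Z)=E[Y|Z]$, validity means $g_0=Ah_0$.

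Let $\eta=Y-g_0(Z)$. We call the joint distribution $\mu_{XZ\eta}$ the 'error law'. Given the error law, each $g\in\mathcal B_Z$ determines the distribution $P_g$ of $(g(Z)+\eta,X,Z)$. The same symbol denotes its products.

An estimator $\hat h_n$ is a sequence of Borel maps from samples to $\mathcal B_X$. It is *consistent on* $\mathcal H\subseteq\mathcal B_X$ if $\|\hat h_n-h\|\to^p0$ under $P_{Ah}$ for every $h\in\mathcal H$.

**Assumption 1.1 (Completeness).** $A$ is injective.

**Assumption 1.2 (Ill-posedness).** $\inf_{\|h\|=1}\|Ah\|=0$.

**Assumption 1.3 (Continuous Outcome).** Given $(X,Z)$, $\eta$ has a Lebesgue density $f(\cdot|X,Z)$.

Assumption 1.2 holds whenever $A$ is compact and $\mathcal B_X$ is infinite-dimensional. Assumption 1.3 does not appear in Deaner (2019). It places no smoothness on the density, and we use it only in Theorems 2.1 and 3.1.a.

## 2. NPIV ESTIMATION UNDER A FIXED VIOLATION

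We now let $g_0=Ah_0+u_0$, where $u_0(Z)=E[Y-h_0(X)|Z]$ is the violation. Define
$$
bias(h_0,u_0)=\inf\{c\ge0:\ P_{Ah_0+u_0}(\|\hat h_n-h_0\|>c)\to0\},
$$
with $\inf\emptyset=\infty$. This equals the probability limit of the estimation error when that limit exists.

Theorem 2.1 of Deaner (2019) takes $A$ to be injective and compact. It states that if $\hat h_n$ is consistent on an open ball of radius $r$ about $h_0$, then for every $b>0$,
$$
\sup_{u_0\in R(A):\,\|u_0\|\le b}bias(h_0,u_0)\ge r .
$$
The supremum is infinite if $\hat h_n$ is consistent on $\mathcal B_X$. Note that in this last case $bias(h_0,tAv)=|t|\|v\|$ for each fixed $v$.

### 2.1. *Asymptotic Bias Along a Direction*

Write $u_0=tu$, with direction $u$ and magnitude $t$. We say that $\hat h_n$ is *robust along $u$ at $h_0$* if $bias(h_0,tu)\to0$ as $t\to0$. We say that it *explodes at $g$* if
$$
\limsup_{n\to\infty}P_g(\|\hat h_n\|>M)=1\quad\text{for every }M .
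$$
Equivalently, $\|\hat h_n\|\to^p\infty$ along a subsequence. Explosion at $Ah_0+u_0$ implies $bias(h_0,u_0)=\infty$.

A subset of $\mathcal D$ is *residual* if it contains a countable intersection of dense open sets, and *meager* if its complement is residual. Residual sets are dense.

**Theorem 2.1.** *Fix an error law so that Assumptions 1.2 and 1.3 hold.*

*a. Let $\hat h_n$ be consistent on $\mathcal B_X$. For each $h_0$ there is a residual set of $u\in\mathcal D$ such that $\hat h_n$ explodes at $Ah_0+tu$ for every $t\ne0$. If $A$ maps the closed unit ball onto a compact set, one residual set serves for all $h_0\in\mathcal B_X$.*

*b. Let $\hat h_n$ be consistent on an open ball of radius $r$ about $h_0$. For each $u$ in a residual subset of $\mathcal D$ there are $t_k\to0$ and $n_k\to\infty$ such that*
$$
P_{Ah_0+t_ku}\big(\|\hat h_{n_k}-h_0\|>r-1/k\big)>1-1/k .
$$

Part a replaces an infinite supremum of finite biases with one direction whose bias is infinite at every magnitude. The extra condition in it holds if $A$ is compact and $\mathcal B_X$ is reflexive. Part b recovers the radius $r$ along a single direction, with a magnitude that shrinks as the sample grows. In both parts the estimator may use full knowledge of the error law.

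### 2.2. *Arbitrary Estimators*

One might hope to gain robustness along all directions by bounding the parameter space, or by giving up consistency. Neither works if the parameter space contains a ball.

**Theorem 2.2.** *Fix an error law so that Assumption 1.2 holds, and let $\hat h_n$ be any estimator.*

*a. If $0<c<r/2$, every open ball of radius $r$ in $\mathcal B_X$ contains an $h_0$ such that $\limsup_{t\to0}bias(h_0,tu)\ge c$ for a residual set of $u\in\mathcal D$.*

*b. At every $h_0$ outside a nowhere dense subset of $\mathcal B_X$, the directions in $\mathcal D$ along which $\hat h_n$ is robust form a meager set.*

Proposition A.2 shows that the constant $r/2$ cannot be increased.

## 3. THE DIRECTIONS ALONG WHICH ROBUSTNESS IS POSSIBLE

Section 2 shows that robustness must be confined to some family of directions. We now find all the families that can be chosen. In this section the distribution $\mu_{XZ}$ of $(X,Z)$ is fixed. The error law ranges over all laws with that marginal, $E[\eta|Z]=0$ and $E[\eta^2]<\infty$.

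**Assumption 3.1.** $\mathcal B_X$ is a separable Hilbert space. $\mathcal B_Z=L_2(\lambda)$ is infinite-dimensional, where the distribution $\mu_Z$ of $Z$ has a density with respect to $\lambda$ that is bounded above and away from zero.

Fix an orthonormal basis $e_1,e_2,\dots$ of $\mathcal B_Z$, and let $\Pi_J$ project onto its first $J$ elements. Define the penalized sieve criterion
$$
m_J(g)=\min_{h\in\mathcal B_X}\big(\|h\|^2+J\|\Pi_J(g-Ah)\|^2\big)^{1/2}.\tag{3.1}
$$
It measures how large a structural function must be to mimic $g$ on the first $J$ instruments. It stays bounded in $J$ if $g\in R(A)$ and increases to infinity otherwise (Lemma B.2).

A *gauge* is a positive, nondecreasing sequence $\varphi(J)\to\infty$. Let
$$
V_\varphi=\{u\in\mathcal B_Z:\ m_J(u)/\varphi(J)\to\infty\}.
$$
Thus $V_\varphi$ contains the violations that reveal themselves faster than $\varphi$.

### 3.1. *An Estimator*

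**Assumption 3.2.** There are known integers $J_n\to\infty$ and estimators $\hat g_n$ and $\hat A_n$, with $\Pi_{J_n}\hat g_n=\hat g_n$ and $\Pi_{J_n}\hat A_n=\hat A_n$, such that for every error law and every $g$, under $P_g$,
$$
\|\hat g_n-\Pi_{J_n}g\|+\|\hat A_n-\Pi_{J_n}A\|=o_p(1/J_n).
$$

The sequence $J_n$ may grow arbitrarily slowly, and $g$ need not be smooth. Proposition A.1 verifies the assumption when $\mu_{XZ}$ is known, and when it has an unknown Hölder continuous density on a cube with the density of $Z$ bounded away from zero.

Let $\hat m_J$ be (3.1) with $\hat g_n$ and $\hat A_n$ in place of $g$ and $A$. Let $\tilde h_n$ be the minimizer that defines $\hat m_{J_n}$. Given a gauge, we measure the misspecification by
$$
\hat\delta_n=\min_{J\le J_n}\frac{1+\hat m_J}{\varphi(J)} .
$$
Let $\hat s_n$ be the smallest $s\ge0$ such that $\|\exp(-s\hat A_n\hat A_n^*)\hat g_n\|\le\hat\delta_n(2+\hat\delta_n^2s)$, where a star denotes the adjoint. Our estimator is
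$$
\hat h_n^\varphi=
\begin{cases}
\tilde h_n&\text{if }\hat\delta_n\le\varphi(J_n)^{-1/2},\\[4pt]
\displaystyle\int_0^{\hat s_n}\exp(-\tau\hat A_n^*\hat A_n)\hat A_n^*\hat g_n\,d\tau&\text{otherwise.}
\end{cases}
$$
The second line is the regularization of Showalter (1967), stopped by a version of the discrepancy principle.

Any estimator that is consistent on $\mathcal B_X$ may replace $\tilde h_n$. Under validity the first line applies with probability approaching one, so the pointwise rate and limit distribution of that estimator are preserved.

### 3.2. *The Characterization*

**Theorem 3.1.** *Suppose Assumptions 1.1 and 3.1 hold.*

*a. Let $\hat h_n$ be consistent on $\mathcal B_X$ for every error law. Fix an error law that satisfies Assumption 1.3. There is a gauge $\varphi$ such that $\hat h_n$ explodes at $Ah_0+tu$ for all $h_0\in\mathcal B_X$, all $t\ne0$ and all $u\notin R(A)\cup V_\varphi$.*

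*b. Suppose Assumption 3.2 holds. For every gauge and every error law, $\hat h_n^\varphi$ is consistent on $\mathcal B_X$ and is robust along every $u\in R(A)\cup V_\varphi$ at every $h_0\in\mathcal B_X$.*

*c. Suppose Assumption 3.2 holds and let $U\subseteq\mathcal B_Z$. There is an estimator that, for every error law, is consistent on $\mathcal B_X$ and robust along every $u\in U$ at every $h_0$, if and only if $U\subseteq R(A)\cup V_\varphi$ for some gauge $\varphi$.*

No structure is imposed on $U$, and $A$ need not be compact. The theorem leaves no middle ground. If a consistent estimator merely avoids explosion along each direction in $U$, at one magnitude and one structural function, then another estimator is robust along all of $U$ at every structural function.

As an example, let the $e_j$ be the left singular functions of $A$, with singular values $\sigma_j\asymp j^{-a}$, $a>0$. Let $|\langle u,e_j\rangle|\asymp j^{-p}$ with $p>1/2$. If $p>a+1/2$ then $u\in R(A)$. Otherwise
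$$
m_J(u)^2=\sum_{j\le J}\frac{\langle u,e_j\rangle^2}{\sigma_j^2+1/J}\gtrsim\log J .
$$
So the gauge $\log\log(J+2)$ covers all these violations, whatever the values of $a$ and $p$.

### 3.3. *Size of the Robust Set and Rates*

A Borel set $U\subseteq\mathcal B_Z$ is *prevalent* if there is a compactly supported random element $\xi$ such that $P(u+\xi\in U)=1$ for every $u\in\mathcal B_Z$ (Christensen (1972), Hunt *et al.* (1992)). In finite dimensions this means that $U$ has full Lebesgue measure.

We say that $h_0$ satisfies a *source condition* of order $\beta>0$ if it lies in the range of $(A^*A)^{\beta/2}$. Let $\varphi_*(J)=\sqrt J/(6+\log J)^3$, which is a gauge.

**Theorem 3.2.** *Suppose Assumptions 1.1, 1.2 and 3.1 hold, and fix any error law.*

*a. For every gauge, $\mathcal D\cap(R(A)\cup V_\varphi)$ is meager in $\mathcal D$.*

*b. If $A$ is Hilbert–Schmidt, then $V_{\varphi_*}$ is prevalent in $\mathcal B_Z$.*

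*c. Suppose Assumption 3.2 holds, $u\in V_\varphi$, and $h_0$ satisfies a source condition of order $\beta$. As $t\to0$, the estimator $\hat h_n^\varphi$ has $bias(h_0,tu)=O\big(\varphi(\lceil t^{-2}\rceil)^{-\beta/(1+\beta)}\big)$. For $\varphi=\varphi_*$ this is*
$$
bias(h_0,tu)=O\Big(\big(|t|\log^3(1/|t|)\big)^{\beta/(1+\beta)}\Big).
$$

*d. Suppose $A$ is compact. For every estimator, every prevalent $U$ and every $\beta>0$, there are $u\in U$ and $h_0$ satisfying a source condition of order $\beta$ such that, along a sequence $t\downarrow0$,*
$$
bias(h_0,tu)\ge t^{\beta/(1+\beta)}/\log_2(1/t).
$$

### 3.4. *Discussion*

Suppose $A$ is Hilbert–Schmidt with dense range, so that $\mathcal D=\mathcal B_Z$. Then Theorems 3.1 and 3.2 give opposite verdicts on the same space of violations. Every unrestricted consistent estimator explodes along a residual set of directions, yet $\hat h_n^{\varphi_*}$ is robust along a prevalent set. Hence 'residual' in Theorem 2.1.a cannot be replaced by 'prevalent'.

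The estimator does not use $\beta$, $\|h_0\|$ or the size of the violation. The researcher instead faces a trade-off in the choice of gauge. A slower gauge covers more directions and a faster one gives a better bound on the bias.

The guarantees are pointwise in $(h_0,u)$. They cannot be uniform over balls of violations, by Deaner's theorem. Note also that Theorem 3.1.a uses consistency for every error law. We do not characterize what can be done when the error law is known, although Theorem 2.1 still applies in that case.

## CONCLUSIONS

Under the conditions above, the non-robustness of unrestricted NPIV estimators does not depend on letting the direction of misspecification vary. A generic fixed direction causes divergence at every magnitude. The damage can nevertheless be confined to violations whose sieve criteria diverge very slowly along a subsequence, and no consistent estimator can do more than choose how slowly. It would be useful to have confidence sets for this framework, and an analogous characterization for nonlinear conditional moment restrictions.

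## REFERENCES

Andrews, I., Gentzkow, M., & Shapiro, J. M. 2017. Measuring the sensitivity of parameter estimates to estimation moments. *Quarterly Journal of Economics*, **132**, 1553–1592.

Armstrong, T. B., & Kolesár, M. 2021. Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, **12**, 77–108.

Bakushinskii, A. B. 1984. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, **24**, 181–182.

Bauer, F., & Reiß, M. 2008. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems*, **24**, 055009.

Chen, X., & Pouzo, D. 2012. Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, **80**, 277–321.

Christensen, J. P. R. 1972. On sets of Haar measure zero in abelian Polish groups. *Israel Journal of Mathematics*, **13**, 255–260.

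Cover, T. M. 1973. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, **1**, 862–871.

Darolles, S., Fan, Y., Florens, J.-P., & Renault, E. 2011. Nonparametric instrumental regression. *Econometrica*, **79**, 1541–1565.

Deaner, B. 2019. Nonparametric instrumental variables estimation under misspecification. arXiv:1901.01241, version of November 2019.

Deaner, B. 2025. The trade-off between flexibility and robustness in instrumental variables analysis. *American Economic Review*.

Dembo, A., & Peres, Y. 1994. A topological criterion for hypothesis testing. *Annals of Statistics*, **22**, 106–117.

Engl, H. W., Hanke, M., & Neubauer, A. 1996. *Regularization of Inverse Problems*. Kluwer.

Ermakov, M. 2014. On consistent hypothesis testing. arXiv:1403.6296.

Freedman, D. A. 1965. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, **36**, 454–456.

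Hanke, M., & Raus, T. 1996. A general heuristic for choosing the regularization parameter in ill-posed problems. *SIAM Journal on Scientific Computing*, **17**, 956–972.

Hunt, B. R., Sauer, T., & Yorke, J. A. 1992. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, **27**, 217–238.

Jahn, T. 2022. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997.

Kindermann, S., & Neubauer, A. 2008. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Problems and Imaging*, **2**, 291–299.

Kindermann, S., Pereverzyev Jr., S., & Pilipenko, A. 2017. The quasi-optimality criterion in the linear functional strategy. arXiv:1709.09444.

Kindermann, S., & Raik, K. 2018. Heuristic parameter choice rules for Tikhonov regularisation with weakly bounded noise. arXiv:1809.06108.

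Le Cam, L., & Schwartz, L. 1960. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, **31**, 140–150.

Newey, W. K., & Powell, J. L. 2003. Instrumental variable estimation of nonparametric models. *Econometrica*, **71**, 1565–1578.

Poincaré, H. 1914. *Science and Method*. Translated by F. Maitland. Nelson.

Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A., & Bibaut, A. 2026. Nonparametric instrumental variable analysis without structural equations: debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

Showalter, D. 1967. Representation and computation of the pseudoinverse. *Proceedings of the American Mathematical Society*, **18**, 584–586.

## APPENDIX A: SUPPLEMENTARY RESULTS

**Proposition A.1.** *Under Assumption 3.1, Assumption 3.2 holds in each of the following cases.*

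*a. $\mu_{XZ}$ is known and each $e_j$ is bounded.*

*b. $(X,Z)$ has an unknown density $f_{XZ}$ on $[0,1]^d$ that is Hölder continuous of unknown order $\kappa\in(0,1]$, and $f_Z$ is bounded away from zero. Both spaces are Lebesgue $L_2$ spaces, and $(e_j)$ is the tensor cosine basis. In this case $A$ is Hilbert–Schmidt.*

*Proof.* a. Set $\hat A_n=\Pi_{J_n}A$. Estimate $\langle g,e_j\rangle$ by the sample mean of $Ye_j(Z)(d\lambda/d\mu_Z)(Z)$. Then
$$
E\|\hat g_n-\Pi_{J_n}g\|^2\le Cn^{-1}E[Y^2]\sum_{j\le J_n}\sup|e_j|^2,
$$
which is $o(J_n^{-2})$ if $J_n$ grows slowly enough.

b. The operator $A$ has the bounded kernel $f_{XZ}/f_Z$, so it is Hilbert–Schmidt. Let $\hat f_{XZ}$ be the histogram with $L=\lceil\exp\sqrt{\log n}\rceil$ bins per axis, and let $\hat f_Z$ be its marginal. The squared errors of the cell frequencies have total expectation at most $1/n$. So both histograms have uniform error $O_p(L^{-\kappa}+L^d/\sqrt n)=O_p(L^{-\kappa})$.

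Take $J_n=\lceil\log n\rceil$. Let $\hat A_n$ be $\Pi_{J_n}$ applied to the operator with kernel $\hat f_{XZ}/\hat f_Z$, where $0/0=0$. Estimate $\langle g,e_j\rangle$ by the sample mean of $Ye_j(Z)/\hat f_Z(Z)$. The basis is uniformly bounded, so the error in Assumption 3.2 is $O_p(\sqrt{J_n}L^{-\kappa})=o_p(1/J_n)$. ∎

**Proposition A.2.** *Under Assumptions 1.1, 3.1 and 3.2, for each $r>0$ there is an estimator with $\limsup_{t\to0}bias(h_0,tu)\le r/2$ for all $\|h_0\|\le r$ and all $u\in\mathcal B_Z$.*

*Proof.* Let $\bar h_n$ minimize $\|\hat g_n-\hat A_nh\|$ to within $1/n$ over a countable dense subset of $\{\|h\|\le r\}$. Use the estimator $\bar h_n/2$. Comparison with $h_0$ gives $\|\Pi_{J_n}A(\bar h_n-h_0)\|\le2|t|\|u\|+o_p(1)$. Hence, for any finite linear combination $w$ of the $e_j$,
$$
\|\bar h_n/2-h_0\|^2=\tfrac14\|\bar h_n\|^2-\langle h_0,\bar h_n-h_0\rangle\le\tfrac14r^2+2r\|h_0-A^*w\|+2|t|\|u\|\|w\|+o_p(1).
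$$
Let $t\to0$. The vectors $A^*w$ are dense because $A$ is injective, and the result follows. ∎

## APPENDIX B: PROOFS

### B.1. *Proofs for Section 2*

Assumption 1.2 provides vectors $w$ of any given norm with $\|Aw\|$ as small as we please. Adding such a vector to an arbitrary element of $\mathcal B_X$ shows that
$$
\{Av:\|v\|>M\}\text{ is dense in }\mathcal D\text{ for every }M.\tag{B.1}
$$
Write $e(h,g)=bias(h,g-Ah)$. The triangle inequality gives
$$
e(h',g)\le e(h,g)+\|h-h'\|,\qquad\|h-h'\|\le e(h,g)+e(h',g).\tag{B.2}
$$

**Lemma B.1.** *For any Borel event $E$ determined by $n$ observations, $g\mapsto P_g(E)$ is Borel measurable. Under Assumption 1.3 it is continuous.*

*Proof.* If $g_i\to g$ then $g_i(Z)\to^pg(Z)$, so the laws of the sample converge weakly. Thus expectations of bounded continuous functions are continuous in $g$. The monotone class theorem gives the first claim.

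Under Assumption 1.3, the $L_1$ distance between the laws of one observation is $E[\Delta(X,Z,g_i(Z)-g(Z))]$, where
$$
\Delta(x,z,a)=\int|f(y-a|x,z)-f(y|x,z)|\,dy .
$$
We have $\Delta\le2$, and $\Delta(x,z,a)\to0$ as $a\to0$. Bounded convergence along almost surely convergent subsequences shows that the distance tends to zero. The distance between $n$-fold products is at most $n$ times as large. ∎

In particular, $e(h,\cdot)$ is Borel measurable. If $\mathcal B_X$ is separable, the first inequality in (B.2) makes $e$ jointly measurable.

**Proof of Theorem 2.1.** a. For integers $k\ge1$ define
$$
F_k=\{g\in\mathcal B_Z:\ P_g(\|\hat h_n\|\le k)\ge1/k\text{ for all }n\ge k\}.\tag{B.3}
$$
These sets increase with $k$ and are closed by Lemma B.1. If $\hat h_n$ does not explode at $g$, then $g$ lies in some $F_k$. By consistency, $Ah\in F_k$ implies $\|h\|\le k$.

For the first claim let $S_k=\{h_0\}$. For the second let $S_k$ be the closed ball of radius $k$ about zero. In either case $A[S_k]$ is compact, so
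$$
C_k=\{u\in\mathcal D:\ Ah+tu\in F_k\text{ for some }h\in S_k\text{ and some }1/k\le|t|\le k\}
$$
is closed. If $Av\in C_k$, then $\|h+tv\|\le k$ for some such $h$ and $t$. Hence $\|v\|\le k(k+\sup_{h\in S_k}\|h\|)$. By (B.1), $C_k$ has empty interior. Every $u$ in the residual set $\mathcal D\setminus\bigcup_kC_k$ has the stated property.

b. Let $O_k$ be the set of $u\in\mathcal D$ such that, for some $t\in(0,1/k)$ and some $n\ge k$,
$$
P_{Ah_0+tu}(\|\hat h_n-h_0\|>r-1/k)>1-1/k .
$$
It is open by Lemma B.1.

To see that it is dense, fix $v\in\mathcal B_X$, $\varepsilon>0$ and a positive $\rho\in(r-1/k,r)$. Choose $t\in(0,1/k)$ so small that $\rho\pm t\|v\|\in(r-1/k,r)$. Then choose $w$ with $\|w\|=\rho$ and $\|Aw\|<t\varepsilon$. The direction $u=A(v+w/t)$ is within $\varepsilon$ of $Av$. Moreover $Ah_0+tu=Ah'$, where $h'=h_0+tv+w$ satisfies $r-1/k<\|h'-h_0\|<r$. Consistency at $h'$ gives $u\in O_k$. The required residual set is $\bigcap_kO_k$. ∎

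**Proof of Theorem 2.2.** Call $h$ *$c$-good* if the set of $u\in\mathcal D$ with $\limsup_{t\to0}bias(h,tu)<c$ is not meager. Let $E_h=\{g\in\mathcal D:e(h,g)<c\}$, a Borel set.

If $h$ is $c$-good, then for some $N$ the Borel set
$$
\{u\in\mathcal D:\ Ah+u/j\in E_h\text{ for all integers }j\ge N\}
$$
is not meager. Borel sets have the Baire property, so this set is residual in some nonempty open $B_h\subseteq\mathcal D$. It follows that $E_h$ is residual in the open set $W_h=\bigcup_{j\ge N}(Ah+B_h/j)$. The closure of $W_h$ contains $Ah$.

Let $h$ be $c$-good, let $r>2c$, and consider the open set
$$
O=\{h':\ 2c<\|h'-h\|<r,\ Ah'\in W_h\}.
$$
This set is nonempty. Indeed, choose $v$ with $Av\in B_h$, a number $\rho\in(2c,r)$, and $j\ge N$ so large that $\rho\pm\|v\|/j\in(2c,r)$. Then $h+v/j+w\in O$ whenever $\|w\|=\rho$ and $\|Aw\|$ is small enough.

No $h'\in O$ is $c$-good. If one were, $Ah'$ would lie in $W_h$ and in the closure of $W_{h'}$, so $W_h\cap W_{h'}$ would be a nonempty open set. By Baire's theorem it would contain a point of $E_h\cap E_{h'}$. Then (B.2) would give $\|h-h'\|<2c$, a contradiction.

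For part a, either the center of the ball is not $c$-good, or it is and we take $h_0\in O$.

For part b, let $S$ be the set of points at which $\hat h_n$ is robust along a non-meager subset of $\mathcal D$. Its points are $c$-good for every $c>0$. If $S$ were dense in some open set, it would be dense in a ball of some radius $r$ centered at a point of $S$. With $c=r/4$ it would meet $O$, which is impossible. ∎

### B.2. *Lemmas for Section 3*

Assumptions 1.1 and 3.1 hold throughout the rest of this appendix.

**Lemma B.2.**

*i. $m_J$ is a weakly continuous seminorm and is nondecreasing in $J$. Also $m_J(g)\le\sqrt J\|g\|$ and $m_J(Ah)\le\|h\|$.*

*ii. $\sup_Jm_J(g)\le M$ if and only if $g=Ah$ for some $h$ with $\|h\|\le M$.*

*iii. If $j\le J$, then $|\langle g,e_j\rangle|\le(\|A^*e_j\|^2+1/J)^{1/2}\,m_J(g)$.*

*Proof.* i. The number $m_J(g)$ is the distance from $(0,\sqrt J\,\Pi_Jg)$ to the closed subspace $\{(h,\sqrt J\,\Pi_JAh):h\in\mathcal B_X\}$. So it is a seminorm that depends on finitely many coefficients of $g$. The objective in (3.1) is nondecreasing in $J$. Evaluating it at $0$ and at $h$ gives the two bounds.

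ii. If $\sup_Jm_J(g)\le M$, the minimizers satisfy $\|h_J\|\le M$ and $\|\Pi_J(g-Ah_J)\|\le M/\sqrt J$. Any weak limit point $h$ has $\|h\|\le M$ and $\langle g-Ah,e_j\rangle=0$ for all $j$. The converse is in part i.

iii. Apply the Cauchy–Schwarz inequality to $\langle g,e_j\rangle=\langle h_J,A^*e_j\rangle+\langle\Pi_J(g-Ah_J),e_j\rangle$. ∎

The next lemma says that rapid oscillation in the reduced form looks like extra noise.

**Lemma B.3.** *Fix an error law that satisfies Assumption 1.3, and let $g_i\to g$ weakly in $\mathcal B_Z$. There is a law $Q$ of $(Y,X,Z)$, with marginal $\mu_{XZ}$, $E_Q[Y^2]<\infty$ and $E_Q[Y|Z]=g(Z)$, and a subsequence along which $P_{g_i}(E)\to Q^n(E)$ for every $n$ and every Borel event $E$ determined by $n$ observations.*

*Proof.* Let $\nu$ be the product of Lebesgue measure and $\mu_{XZ}$. The law $P_{g_i}$ has $\nu$-density $p_i(y,x,z)=f(y-g_i(z)|x,z)$. By translation invariance, $P_{g_i}(p_i>c)$ does not depend on $i$, and it vanishes as $c\to\infty$. The sequence $g_i$ is bounded, so $\sup_iE_{g_i}[Y^2]<\infty$. Hence for every $\varepsilon>0$ there is a $c$ such that
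$$
P_{g_i}(p_i>c\text{ or }|Y|>c)\le\varepsilon\quad\text{for all }i.\tag{B.4}
$$
So the $p_i$ are uniformly integrable and tight. By the Dunford–Pettis theorem, a subsequence converges weakly in $L_1(\nu)$ to the density of some law $Q$.

This law has marginal $\mu_{XZ}$. Truncating $Y$ and using the uniform bound on second moments gives $E_Q[Y^2]<\infty$. For bounded measurable $a$, the same argument gives
$$
E_Q[Ya(Z)]=\lim_iE[g_i(Z)a(Z)]=E[g(Z)a(Z)] .
$$

The $n$-fold products converge on measurable rectangles, and so on finite unions of them. Let $\nu_c$ be the finite measure obtained by restricting $\nu$ to $\{|y|\le c\}$. By (B.4), $P_{g_i}(E)\le n\varepsilon+c^n\nu_c^n(E)$ for every $n$-observation event $E$. Given $E$, choose a finite union of rectangles $E'$ with $(c^n\nu_c^n+Q^n)(E\triangle E')\le\varepsilon$. Then $\limsup_i|P_{g_i}(E)-Q^n(E)|\le(n+1)\varepsilon$, and $\varepsilon$ is arbitrary. ∎

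Let $T_s=\int_0^s\exp(-\tau A^*A)A^*\,d\tau$. For $\delta>0$, let $s(g,\delta)$ be the smallest $s\ge0$ with $\|\exp(-sAA^*)g\|\le\delta(2+\delta^2s)$. The following lemma adapts the usual analysis of the discrepancy principle (Engl *et al.* (1996)).

**Lemma B.4.** *Fix $h\in\mathcal B_X$. As $\delta\to0$, $\sup_{\|g-Ah\|\le\delta}\|T_{s(g,\delta)}g-h\|\to0$. Under a source condition of order $\beta$, the supremum is $O(\delta^{\beta/(1+\beta)})$.*

*Proof.* Write $s=s(g,\delta)$, $r_\tau=\exp(-\tau A^*A)h$ and $\rho(\tau)=\|Ar_\tau\|$. Spectral calculus gives $T_sAh=h-r_s$ and $\|T_s\|\le\sqrt s$. Therefore
$$
\|T_sg-h\|\le\|r_s\|+\delta\sqrt s .
$$
The quantity $\|\exp(-sAA^*)g\|$ is within $\delta$ of $\rho(s)$. If $s>0$ the stopping rule holds with equality, so $\rho(s)\ge\delta$. Since $\sqrt\tau\rho(\tau)\le\|h\|$ for all $\tau$, we have $\delta^2s\le\|h\|^2$, whether or not $s>0$. The stopping rule then gives $\rho(s)\le(3+\|h\|^2)\delta$.

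Let $E_\ell$ be the spectral projection of $A^*A$ on $[0,\ell]$. For all $\ell>0$ and $S>0$,
$$
\|r_s\|^2\le\|E_\ell h\|^2+\frac{(3+\|h\|^2)^2\delta^2}{\ell},\qquad
\delta\sqrt s\le\max\Big\{\delta\sqrt S,\ \sup_{\tau\ge S}\sqrt\tau\rho(\tau)\Big\}.
$$
Injectivity gives $\|E_\ell h\|\to0$ as $\ell\to0$. Dominated convergence gives $\tau\rho(\tau)^2=\int\tau xe^{-2\tau x}\,d\|E_xh\|^2\to0$ as $\tau\to\infty$. Taking $\ell=\delta$ and $S=1/\delta$ proves the first claim.

Under the source condition, $\|E_\ell h\|^2\le C\ell^\beta$ and $\rho(\tau)\le C\tau^{-(1+\beta)/2}$. Take $\ell=\delta^{2/(1+\beta)}$ and $S=1/\ell$. ∎

### B.3. *Proof of Theorem 3.1*

**Part a.** Define $F_k$ by (B.3) for the fixed error law. Let $G_k$ be the weak closure of $F_k\cap\{\|g\|\le k\}$. It is weakly compact and weakly metrizable. Every $g$ at which $\hat h_n$ does not explode lies in some $G_k$.

We claim that $Ah\in G_k$ implies $\|h\|\le k$. Take $g_i\in F_k$ converging weakly to $Ah$, and let $Q$ be given by Lemma B.3. Then $Q^n(\|\hat h_n\|\le k)\ge1/k$ for all $n\ge k$. But $Q$ has reduced form $Ah$ and an error law of the kind allowed in Section 3. So $\hat h_n\to^ph$ under $Q$, and the claim follows.

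Now consider the weakly compact sets
$$
\{g\in G_k:\ m_L(g)\ge k+1\},\qquad k,L\ge1 .
$$
By the claim and Lemma B.2.i, they are disjoint from $R(A)$. By Lemma B.2.ii, they cover $\bigcup_kG_k\setminus R(A)$. List them as $K_1,K_2,\dots$

For each $i$, the weakly open sets $\{m_J>i^2\}$ increase with $J$ and cover the weakly compact set $K_1\cup\dots\cup K_i$. So there are integers $N_1<N_2<\cdots$ such that $m_{N_i}>i^2$ on $K_1\cup\dots\cup K_i$. Put $\varphi(J)=i$ for $N_i\le J<N_{i+1}$, and $\varphi(J)=1$ for $J<N_1$. Each $g\in\bigcup_iK_i$ satisfies $m_J(g)\ge\varphi(J)^2$ for all large $J$, so it lies in $V_\varphi$.

Thus $\hat h_n$ explodes at every $g\notin R(A)\cup V_\varphi$. By Lemma B.2.i, the set $R(A)\cup V_\varphi$ is invariant under multiplication by nonzero scalars and under addition of elements of $R(A)$. So for $t\ne0$, it contains $Ah_0+tu$ only if it contains $u$.

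**Part b.** *Step 1: the limit of $\hat\delta_n$.* Fix $g$. Let $\varepsilon_n=o_p(1)$ be $J_n$ times the error in Assumption 3.2. For $J\le J_n$, the objective in (3.1) and its estimated version differ at $h$ by at most $\varepsilon_n(1+\|h\|)/\sqrt J$. Both minimizers have norm at most $\sqrt J\max\{\|g\|,\|\hat g_n\|\}$. Therefore
$$
\max_{J\le J_n}|\hat m_J-m_J(g)|\to^p0,\qquad
\hat\delta_n\to^p\delta(g):=\inf_{J\ge1}\frac{1+m_J(g)}{\varphi(J)} .
$$

*Step 2: reduced forms in $R(A)$.* Let $g=Ah$. Then $\hat m_{J_n}\le\|h\|+o_p(1)$, so $\hat\delta_n=O_p(1/\varphi(J_n))$. Hence $\hat h_n^\varphi=\tilde h_n$ with probability approaching one.

The same bound gives $\|\tilde h_n\|\le\|h\|+o_p(1)$ and $\|\hat g_n-\hat A_n\tilde h_n\|\to^p0$. So $\langle\tilde h_n-h,A^*e_j\rangle\to^p0$ for each $j$. The span of the $A^*e_j$ is dense by injectivity, which yields $\langle\tilde h_n-h,h\rangle\to^p0$. Consequently
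$$
\|\tilde h_n-h\|^2=\|\tilde h_n\|^2-\|h\|^2-2\langle\tilde h_n-h,h\rangle\le o_p(1).
$$
This proves consistency. It also gives $bias(h_0,tAv)=|t|\|v\|$, and so robustness along $R(A)$.

*Step 3: reduced forms in $V_\varphi$.* If $g\in V_\varphi$ then $\delta(g)>0$. So the second line in the definition of $\hat h_n^\varphi$ applies with probability approaching one.

The operators $\Pi_{J_n}A$ and their adjoints converge strongly to $A$ and $A^*$, with norms at most $\|A\|$. Use Assumption 3.2 and expand the exponentials in power series. This gives, in probability and uniformly for $s$ in compact sets,
$$
\exp(-s\hat A_n\hat A_n^*)\hat g_n\to\exp(-sAA^*)g,\qquad
\int_0^s\exp(-\tau\hat A_n^*\hat A_n)\hat A_n^*\hat g_n\,d\tau\to T_sg .
$$
For $\delta>0$, the function $s\mapsto\|\exp(-sAA^*)g\|-\delta(2+\delta^2s)$ is continuous and strictly decreasing to $-\infty$. The same is true of its estimate. Hence $\hat s_n\to^ps(g,\delta(g))$, and
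$$
\hat h_n^\varphi\to^pT_{s(g,\delta(g))}\,g.\tag{B.5}
$$

*Step 4: small magnitudes.* Let $u\in V_\varphi$ and $g=Ah_0+tu$ with $0<|t|\le1$. Then $g\in V_\varphi$. Lemma B.2.i gives
$$
|t|\,m_J(u)\le m_J(g)+\|h_0\|\le(1+\|h_0\|)(1+m_J(g)).
$$
Choose $N$ such that $m_J(u)\ge(1+\|h_0\|)\|u\|\varphi(J)$ for all $J\ge N$. Treating $J<N$ and $J\ge N$ separately, we get $\delta(g)\ge\min\{1/\varphi(N),\,|t|\|u\|\}$.

For an upper bound, take $J=\lceil t^{-2}\rceil$ and use $m_J(g)\le\|h_0\|+|t|\sqrt J\|u\|$. For all small $t$ we obtain
$$
\|g-Ah_0\|\le\delta(g)\le\frac{1+\|h_0\|+2\|u\|}{\varphi(\lceil t^{-2}\rceil)} .\tag{B.6}
$$
The right side tends to zero with $t$. By (B.5) and Lemma B.4, $bias(h_0,tu)\to0$.

**Part c.** Sufficiency is part b. For necessity, apply part a with $\eta$ standard normal and independent of $(X,Z)$. ∎

### B.4. *Proof of Theorem 3.2*

**Part a.** The set in question is covered by the closed sets
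$$
\{u\in\mathcal D:\ m_J(u)\ge\varphi(J)\text{ for all }J\ge N\}\quad\text{and}\quad\{u\in\mathcal D:\ \sup_Jm_J(u)\le N\},\qquad N\ge1 .
$$
Sets of the first kind miss the dense set $R(A)$. Those of the second kind miss $\{Av:\|v\|>N\}$ by Lemma B.2.ii and injectivity, and that set is dense by (B.1). So all have empty interior.

**Part b.** The set $V_{\varphi_*}$ is Borel because each $m_J$ is continuous. Let $H=\sum_j\|A^*e_j\|^2<\infty$. For each $k\ge1$ there is an index $j_k\in(2^{k-1},2^k]$ with $\|A^*e_{j_k}\|^2\le2^{1-k}H$.

Let the $\zeta_k$ be independent and uniform on $[-1,1]$. Put $\xi=\sum_k\zeta_ke_{j_k}/k$, which has compact support. For any $u$,
$$
P\big(|\langle u+\xi,e_{j_k}\rangle|\le k^{-5/2}\big)\le k^{-3/2}.
$$
By the Borel–Cantelli lemma and Lemma B.2.iii, almost surely, for all large $k$,
$$
m_{2^k}(u+\xi)\ge(1+2H)^{-1/2}\,2^{k/2}k^{-5/2}.
$$
Monotonicity in $J$ gives $m_J(u+\xi)\gtrsim\sqrt J(\log J)^{-5/2}$. Hence $u+\xi\in V_{\varphi_*}$ almost surely.

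**Part c.** Combine (B.5), (B.6) and the second claim of Lemma B.4.

**Part d.** Choose orthonormal sequences of singular functions $(a_k)$ and $(b_k)$, with $Aa_k=\sigma_kb_k$, $A^*b_k=\sigma_ka_k$ and $0<\sigma_k\le2^{-k}$. Let $\xi$ be the random element in the definition of prevalence of $U$. Let $\omega_k$ and $\omega_k'$ be independent uniform signs, independent of $\xi$. Put
$$
h=\sum_k\frac{\omega_k\sigma_k^\beta}{k}a_k,\qquad
u=\xi+\sum_k\frac{\omega_k'}{k}b_k,\qquad
t_k=\sigma_k^{1+\beta}.
$$
Then $h$ satisfies the source condition, and $u\in U$ almost surely.

The reduced form $Ah+t_ku$ depends on $(\omega_k,\omega_k')$ only through $\omega_k+\omega_k'$. Exchanging these two signs therefore preserves this reduced form, and it preserves the joint distribution of all the random variables. On the event $\omega_k\ne\omega_k'$, which has probability $1/2$, the exchange moves $h$ by $2\sigma_k^\beta/k$. By (B.2), at least one of the two configurations has bias at least $\sigma_k^\beta/k$. Hence
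$$
P\big(bias(h,t_ku)\ge\sigma_k^\beta/k\big)\ge1/4\quad\text{for every }k .
$$
By Fatou's lemma, these events occur infinitely often with probability at least $1/4$. Choose a realization for which they do and for which $u\in U$. Since $\sigma_k^\beta=t_k^{\beta/(1+\beta)}$ and $k\le\log_2(1/t_k)$, the result follows. ∎
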